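# When Is a Bias-Free ReLU Network on Almost Symmetric Data Almost Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

On symmetric datasets, two-layer bias-free ReLU networks train like linear networks. We ask whether this remains approximately true when the inputs are displaced by a small distance $\delta$. In general it does not: gradient flow is discontinuous at $\delta=0$. For wide (leaky) ReLU networks with Gaussian initialization, we give a criterion that involves only the residuals of the linear network and is sharp up to borderline cases. On one side of it, the two networks' predictions differ by $O(\delta)$. On the other, the networks separate in bounded time, by an amount independent of $\delta$ and of the width. Generic nonlinear targets fall on the second side. The jump can also be large and permanent. We give four points with a linear target on which a two-neuron network reaches zero loss, yet an arbitrarily small displacement of one point keeps its loss at or above $1/8$ forever.

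## 1 Introduction

An exactly solvable case is most useful when nearby cases behave like it. Zhang, Saxe and Latham (2025) describe such a case for ReLU networks. If every sample $(x,y)$ comes with the sample $(-x,-y)$, a two-layer bias-free network with suitably aligned initial weights follows the dynamics of a linear network, even when the target is nonlinear. They also simulate a dataset with one point displaced by $\delta$. There the network first follows the linear dynamics, and leaves the linear solution only after a time of about $1/\delta$.

This suggests that the equivalence degrades continuously with $\delta$. On bounded sets of weights the two losses do differ by only $O(\delta)$, but their gradients are not close. A neuron is active on exactly one of two opposite inputs. If the inputs are only nearly opposite, there are two thin wedges of weights in which it is active on both or on neither. The force inside a wedge does not shrink with $\delta$, and when it points backward, gradient flow cannot cross.

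We determine when this breaks the equivalence:

- Section 3.1 identifies the samples whose wedges block neurons.
- Section 3.2 proves that wide networks stay close to linear when no such sample appears, and stay a constant distance away when one does. For whitened inputs, this reduces to whether the displaced samples are fitted exactly by least squares.
- Section 4 shows that the jump can be large at small initialization. It can change both the final loss and the rate of escape from the origin.

### 1.1 Related Work

Zhang et al. (2025, Theorem 8) prove the equivalence for rank-one initial weights. Hajjar and Chizat (2022) prove it at infinite width for odd targets. Lyu et al. (2021) show convergence to the linear max-margin classifier on symmetric separable data. All three results assume exact symmetry.

Lyu et al. (2021) also show that their conclusion is fragile: adding three suitably chosen samples produces a suboptimal margin. We add no samples, let the displacement tend to zero, and characterize when the trajectory jumps. Boursier and Flammarion (2025) prove convergence to a nearly linear predictor on many independent samples from a symmetric distribution. Their assumptions keep the aligned neurons within one activation region.

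That neurons can be held at activation boundaries is well known (Maennel et al., 2018; Boursier and Flammarion, 2024). Bolte and Pauwels (2020) observed that automatic differentiation assigns the wrong derivative at zero to $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, and that such artifacts are almost surely avoided. Our wedges can be viewed as this artifact spread over an open set. Li et al. (2026) study the sensitivity of ReLU training near activation boundaries. Zhao et al. (2026) study SGD when two nearly equal neurons disagree on a thin wedge of inputs. To our knowledge, the discontinuity at symmetric datasets and the criterion for it are new.

## 2 Preliminaries

**Notations**: $\|\cdot\|$ is the Euclidean norm. Constants $C$ and $O(\cdot)$ may depend on the data, the activation, the initialization variances and a time horizon $T>0$. Except in Section 4 and its proofs, they depend on neither $\delta$ nor the width.

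### 2.1 Almost Symmetric Datasets

Fix $x_i,v_i\in\mathbb R^D$ and $y_i\in\mathbb R$ for $i=1,\dots,n$. For $\delta\in[0,1]$, the dataset consists of the $n$ pairs of samples
$$
(x_i^+,y_i),\quad (x_i^-,-y_i),\qquad\text{where } x_i^+=x_i,\quad x_i^-=-x_i+\delta v_i .
$$
It is symmetric at $\delta=0$. Pair $i$ is *displaced* if $v_i\ne0$. We write $\Sigma=\frac1n\sum_i x_ix_i^\top$ and $\beta=\frac1n\sum_i y_ix_i$, and assume the following throughout.

**Condition 1.** The $x_i$ are nonzero and pairwise non-parallel. For a displaced pair, $v_i$ is not parallel to $x_i$.

### 2.2 Two-Layer (Leaky) ReLU and Linear Networks

The network is $f(x)=\sum_{h=1}^H a_h\sigma(w_h^\top x)$, with neurons $\theta_h=(a_h,w_h)$ and activation
$$
\sigma(z)=\max(z,\alpha z)=cz+b|z|,\qquad c=\tfrac{1+\alpha}2,\quad b=\tfrac{1-\alpha}2,\quad \alpha\in[0,1).
$$
The signed residuals are $r_i^\pm=y_i\mp f(x_i^\pm)$, and the square loss is $\mathcal L=\frac1{4n}\sum_{i,\pm}(r_i^\pm)^2$.

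Gradient flow means any absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Our results hold for every solution. For almost every $t$,
$$
\dot\theta_h=M(G_h)\theta_h,\qquad
M(G)=\begin{bmatrix}0&G^\top\\ G&0\end{bmatrix},\qquad
G_h=\frac1{2n}\sum_i\big(r_i^+d_{hi}^+x_i^+-r_i^-d_{hi}^-x_i^-\big),\tag{1}
$$
with slopes $d_{hi}^\pm\in\partial\sigma(w_h^\top x_i^\pm)$.

We use two standard facts. First, $\partial\mathcal L$ is the convex hull of limits of gradients taken away from the kinks (Clarke, 1983, Theorem 2.5.1). We may therefore take $d_{hi}^++d_{hi}^-=2c$ whenever $x_i^-=-x_i$. Second, $\mathcal L$ is locally Lipschitz and semialgebraic, so $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Section 5).

Unless stated otherwise, $\theta_h(0)=\zeta_h/\sqrt H$, where the $\zeta_h$ are independent copies of $\zeta\sim\mathcal N(0,\mathrm{diag}(s_a^2,s_w^2I))$. The scales $s_a,s_w>0$ are arbitrary.

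We compare $f$ with the linear network $c\sum_h a_hw_h^\top x$ trained on the symmetric data. The factor $c$ accounts for the rescaling of time and weights in Zhang et al. (2025). At infinite width, its neurons evolve as $\theta_h(t)=\Phi(t)\theta_h(0)$ and its output is $p(t)^\top x$, where $\Phi(0)=I$ and
$$
\dot\Phi=M(cg)\Phi,\qquad p=c\,\mathbb E[\bar a\bar w]\ \text{ for }(\bar a,\bar w)=\Phi\zeta,\qquad
g=\frac1n\sum_i\rho_ix_i,\qquad \rho_i=y_i-p^\top x_i.\tag{2}
$$
We measure the difference between the two networks, in predictions and in weights, by
$$
Z(t)=\max_{i,\pm}|r_i^\pm(t)-\rho_i(t)|,\qquad
E(t)^2=\sum_h\|\theta_h(t)-\Phi(t)\theta_h(0)\|^2 .
$$

## 3 Learning Dynamics in Wide Networks

### 3.1 Pivotal Pairs

**Lemma 2.** *Write $d_{hi}^++d_{hi}^-=2c+2b\chi_{hi}$, so that $\chi_{hi}\in[-1,1]$. Then*
$$
G_h=cg+\frac bn\sum_i\chi_{hi}\rho_ix_i+O(Z+\delta).\tag{3}
$$
*If $\delta v_i=0$ or $|w_h^\top x_i|>\delta|w_h^\top v_i|$, then $\chi_{hi}=0$. If $w_h^\top x_i$ lies strictly between $0$ and $\delta w_h^\top v_i$, then $\chi_{hi}=\operatorname{sign}(w_h^\top v_i)$.*

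*Proof.* Substituting $r_i^\pm=\rho_i+O(Z)$ and $x_i^-=-x_i+O(\delta)$ in (1) gives (3). The case $\delta v_i=0$ was noted above. If $|w_h^\top x_i|>\delta|w_h^\top v_i|$, the two preactivations $w_h^\top x_i^\pm$ have opposite signs. In the last case, both have the sign of $w_h^\top v_i$. ∎

Near the hyperplane $w^\top x_i=0$ and away from the others, $w^\top x_i$ therefore changes at rate approximately $a(u_i+\chi_ik_i)$, where
$$
u_i(t)=c\,x_i^\top g(t),\qquad k_i(t)=\frac bn\,\rho_i(t)\|x_i\|^2 .
$$
The drift $u_i$ is shared with the linear network. The term $\pm k_i$ acts only inside the wedges.

**Definition 3.** Pair $i$ is *dominated* at time $t$ if $|u_i(t)|>|k_i(t)|$. It is *pivotal* if $0<|u_i(t)|<|k_i(t)|$, that is, if
$$
0<\Big|\sum_j\rho_j(t)\,x_j^\top x_i\Big|<\frac{1-\alpha}{1+\alpha}\,|\rho_i(t)|\,\|x_i\|^2.\tag{4}
$$

For ReLU, a pair is pivotal when deleting it or counting it twice would reverse the component of the gradient along $x_i$. The definition involves neither the size nor the direction of the displacement.

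### 3.2 A Criterion for Approximate Linearity

One part of the theorem needs the following non-degeneracy condition.

**Condition 4.** For each displaced pair, $u_i^2-k_i^2$ is not identically zero, and $u_i$ is nonzero at $t=0$ and at every zero of $k_i$ in $[0,T]$.

**Theorem 5.** *There are constants $C,\epsilon_0,\delta_0>0$ such that the following hold almost surely. Suprema are over $[0,T]$, and $o(1)$ refers to $H\to\infty$.*

1. *At $\delta=0$, $\sup Z=o(1)$ and $\sup E=o(1)$.*
2. *If every displaced pair is dominated throughout $[0,T]$, then for all $\delta\in(0,\delta_0]$,*
$$\sup Z+\sup E^2\le C\delta+o(1).$$
3. *If some displaced pair is pivotal at some time in $[0,T]$, then for all sufficiently large $H$, simultaneously for all $\delta\in(0,\delta_0]$,*
$$\sup E\ge\epsilon_0 .$$
*Under Condition 4, also $\sup Z\ge\epsilon_0$.*

Part 1 is a version of the known equivalence and is included for comparison. Parts 1 and 3 together show that the trajectory of a single wide network jumps at $\delta=0$. Parts 2 and 3 leave out only the borderline case in which domination fails but no pair becomes pivotal.

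The proof is in Appendix B. The main difficulty in Part 3 is that the unblocked neurons might compensate for the blocked ones and leave the predictions unchanged. An energy identity rules this out. In a window of length $\tau$ after the first pivotal time, blocking removes an amount of order $\tau^2$ from the decrease of the loss. The resulting change in the network's kernel can restore only $O(\tau^3)$.

Pivotal pairs are common. As the linear network converges, the sum in (4) tends to zero, while the residual on the right need not.

**Corollary 6.** *Suppose $\beta^\top x_i\ne0$ for every displaced pair. The following hold at every initialization scale.*

1. *If a displaced pair has a nonzero ordinary least squares residual, then it becomes pivotal. Thus Part 3 of Theorem 5 applies for all large $T$.*
2. *Suppose also that $\Sigma=I$ and $b\|x_i\|^2<cn$ for every displaced pair. If $y_i=\beta^\top x_i$ for all displaced pairs, then $\sup Z\le C\delta+o(1)$ for every $T$. Otherwise $\sup Z\ge\epsilon_0$ for all large $T$, in the sense of Theorem 5.*

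When $\Sigma=I$, the inequality $b\|x_i\|^2<cn$ can fail only if $\alpha=0$ and $x_i$ is orthogonal to all other inputs.

## 4 Learning Dynamics from Small Initialization

The constant $\epsilon_0$ depends on the initialization scale and may be small. We now give two ReLU examples in which the jump stays large as that scale vanishes. Both are proved in Appendix C.

### 4.1 A Four-Point Dataset

Consider the following dataset.

| Input | $(3,0)$ | $(-3,0)$ | $(-1,1)$ | $(1-\delta,-1)$ |
|---|---|---|---|---|
| Label | $+1$ | $-1$ | $+1$ | $-1$ |

At $\delta=0$ the labels are linear in the inputs. We initialize two neurons at $\pm\varepsilon(1,\beta/\|\beta\|)$. This satisfies the rank-one assumption of Zhang et al. (2025, Assumption 7), with the direction selected by their early-phase analysis.

**Theorem 7.** *Let $\alpha=0$ and $0<\varepsilon\le\frac12$. If $\delta=0$, then $\mathcal L(t)\to0$. If $0<\delta\le\frac12$, then for all $t\ge0$,*
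$$f(-1,1)\le0\qquad\text{and}\qquad\mathcal L(t)\ge\tfrac18 .$$

The failure is not one of expressivity, since two neurons fit the data exactly for all these $\delta$. The positive neuron is stopped by a wedge in which it is active on neither sample of the second pair.

### 4.2 Orthogonal Datasets

Let $D=2n$, $x_i=e_i$, $v_i=e_{n+i}$ and $y_i=1$, where the $e_j$ are the standard basis vectors. Multiply the Gaussian initialization by $\varepsilon$. Let $t_\varepsilon(\delta)$ be the first time at which $\|\theta\|=1/\log(1/\varepsilon)$, which measures the time needed to escape from the origin.

**Proposition 8.** *Let $\alpha=0$, and fix $n$, $H$ and $\gamma>0$. Almost surely, $t_\varepsilon(0)\sim2\sqrt n\log(1/\varepsilon)$ as $\varepsilon\to0$. With probability at least $1-2He^{-2n\gamma^2}$, for every $\delta\in(0,1]$,*
$$
\liminf_{\varepsilon\to0}\frac{t_\varepsilon(\delta)}{t_\varepsilon(0)}\ge\frac1{\sqrt{(3/4+\gamma)(1+\delta^2)}} .
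$$

For large $n$ and any width subexponential in $n$, an arbitrarily small displacement thus delays the escape by a factor of at least about $2/\sqrt3$.

## 5 Discussion

### 5.1 Implication for the Linear Approximation

The most striking feature of the equivalence is that it holds for nonlinear odd targets. Corollary 6 shows that this feature is fragile. The residual that a linear network cannot fit exerts no force when the samples are exactly paired. After an arbitrarily small displacement, the same residual blocks neurons. Condition (4) tests for this using a single run of the linear network.

### 5.2 Effect of Learning Rate

At fixed $H$ and $\delta$, gradient descent that avoids the kinks converges along subsequences to gradient flow as the learning rate vanishes (Filippov, 1988). The lower bounds of Theorem 5 therefore persist, with a smaller constant, at sufficiently small learning rates. At a fixed learning rate, by contrast, finitely many iterates that avoid the kinks depend continuously on $\delta$, because a step can jump over a thin wedge.

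The two limits thus do not commute. We expect the crossover at learning rates of order $\delta$, but have not proved this.

## References

- J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. NeurIPS, 2020.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- E. Boursier and N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. ICML, 2025.
- E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
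- K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.
- X. Li, R. Zhou and X. Yan. Branch geometry and finite-radius sensitivity of hard-ReLU training. arXiv:2608.30960, 2026.
- K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
- H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- Y. Zhang, A. Saxe and P. E. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.
- R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu and T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

## A Useful Lemmas

### A.1 The Linear Network

Let $\ell=\frac1{2n}\sum_i\rho_i^2$ and $K=c^2\,\mathbb E[\bar a^2I+\bar w\bar w^\top]$. Differentiating (2) gives
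$$
\dot p=Kg,\qquad\dot\ell=-g^\top Kg.\tag{5}
$$

**Lemma 9.** *The solution of (2) is analytic for all $t\ge0$. As $t\to\infty$, $g\to0$ and $\rho$ tends to the least squares residual. Moreover, for every $\phi\in\mathbb R^{1+D}$, the first coordinate of $\Phi(t)\phi$ either vanishes identically or has at most $C$ zeros in $[0,T]$.*

*Proof.* Equation (2) is polynomial in $\Phi$, and (5) keeps $g$ bounded. This gives analyticity and global existence.

The flow preserves $a^2-\|w\|^2$, so the top-left entry of $\Phi$ has modulus at least one. Hence $K\succeq c^2s_a^2I$. Since $\ell$ is a convex quadratic in $p$ with gradient $-g$, we have $\|g\|^2\ge(\ell-\min\ell)/C$. By (5), $\ell\to\min\ell$.

The first coordinates form a finite-dimensional space of analytic functions. If its unit-norm members had unboundedly many zeros in $[0,T]$, a subsequence would converge with all derivatives to a nonzero member. By Rolle's theorem, all derivatives of this limit would vanish at some point, which is impossible. ∎

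### A.2 Normalized Neurons

Give neuron $h$ the *mass* $m_h=\|\theta_h(0)\|^2$, and put $\phi_h=\theta_h/\sqrt{m_h}$. By homogeneity, $\phi_h$ also satisfies (1). In the rest of Appendix A and in Appendix B we drop the index $h$ and write
$$
\phi=(a,w),\qquad \bar\phi=(\bar a,\bar w)=\Phi(t)\phi(0),\qquad \Delta=\|\phi-\bar\phi\|,\qquad \langle X\rangle=\sum_hm_hX_h .
$$

Let $\mu_H$ be the measure on the unit sphere that puts mass $m_h$ at $\phi_h(0)$. By the law of large numbers, $\mu_H$ almost surely converges weakly to a measure $\mu$ with an even, positive, continuous density. This is the only property of the sampled initialization that we use. Terms $o(1)$ are uniform over $t\in[0,T]$ and over neurons.

Since the loss decreases, the residuals are bounded. Hence $\|\phi\|,\|\dot\phi\|\le C$ on $[0,T]$, and likewise for $\bar\phi$. In particular,
$$
\langle\Delta\rangle^2/C\le E^2=\langle\Delta^2\rangle\le C\langle\Delta\rangle .\tag{6}
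$$

Fix $C_0$ bounding all $|w^\top v_i|$. For a displaced pair $i$, a neuron is *in slab $i$* if $|w^\top x_i|\le C_0\delta$. Outside that slab, $\chi_i=0$. Define
$$
J(t)=\sum_{i\text{ displaced}}\int_0^t|a|\,\mathbf 1\{\text{the neuron is in slab }i\}\,ds .
$$
When $\delta=0$ we regard no pair as displaced, so that $J=0$.

**Lemma 10.** *For $0\le t_0\le t\le T$,*
$$
\Delta(t)\le C\Big[\Delta(t_0)+\delta+\int_{t_0}^tZ\,ds+J(t)-J(t_0)\Big],\tag{7}
$$
$$
Z(t)\le C\big(\langle\Delta(t)\rangle+\delta\big)+o(1).\tag{8}
$$

*Proof.* Since $\chi_i\,w^\top x_i=O(\delta)$, equation (3) gives
$$
\dot a=c\,w^\top g+O(Z+\delta),\qquad \dot w=c\,ag+O(Z+\delta+\dot J).\tag{9}
$$
Subtracting the equation for $\bar\phi$ and applying Grönwall's inequality gives (7).

For (8), we have $f(x_i^\pm)=\langle\bar a\,\sigma(\pm\bar w^\top x_i)\rangle+O(\langle\Delta\rangle+\delta)$. The first term converges to its integral against $\mu$, uniformly in $t$ by equicontinuity. That integral is $\pm p^\top x_i$, because $\bar a|\bar w^\top x_i|$ is odd in $\phi(0)$ and $\mu$ is even. ∎

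### A.3 Passing Through a Slab

Let $\mathcal B$ be the union, over displaced pairs $i\ne j$, of the codimension-two subspaces $\{w^\top x_i=w^\top x_j=0\}$, together with the subspaces $\{w^\top x_i=a=0\}$ for all displaced $i$. The *clearance* of a neuron is
$$
\omega=\min_{t\le T}\operatorname{dist}(\bar\phi(t),\mathcal B).
$$

**Lemma 11.** *The neurons with $\omega\le R$ have total mass at most $CR+o(1)$, uniformly in $R\ge0$.*

*Proof.* We may assume $0<R\le1$. If $\omega\le R$, then $\bar\phi$ is within $CR$ of $\mathcal B$ at one of $O(1/R)$ equally spaced times. At each such time this event has $\mu$-measure $O(R^2)$, because $\mathcal B$ has codimension two and $\Phi^{-1}$ is bounded. So $\mu\{\omega\le R\}\le CR$. These sets are closed and increase with $R$. Weak convergence, applied on arbitrarily fine finite grids of values of $R$, gives the claim. ∎

**Lemma 12.** *There is a constant $C_1$ with the following property. Let $\delta,\gamma>0$. Suppose that on $[t_0,t_1]$ all displaced pairs satisfy $|u_i|\ge|k_i|+\gamma$, and that $Z+\delta\le\gamma/C_1$. Then every neuron with $\Delta+\delta\le\omega/C_1$ on this interval satisfies*
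$$J(t_1)-J(t_0)\le C\delta/\gamma .$$

*Proof.* When the neuron is in slab $i$, we have $|\bar w^\top x_i|\le C(\Delta+\delta)$. For large $C_1$, the definition of $\omega$ then forces $|\bar a|\ge\omega/C$ and $|\bar w^\top x_j|\ge\omega/C$ for all displaced $j\ne i$. So $a$ has the sign of $\bar a$, and the neuron is in no other slab.

By (3), inside slab $i$ the quantity $z=w^\top x_i$ satisfies
$$\dot z=a\big(u_i+\chi_ik_i+O(Z+\delta)\big).$$
This has the sign of $\bar au_i$ and modulus at least $\gamma|a|/2$.

On a subinterval where $\bar a$ has constant sign, the truncation of $z$ to $[-C_0\delta,C_0\delta]$ is therefore monotone. The contribution of slab $i$ to $J$ on that subinterval is at most $4C_0\delta/\gamma$. Lemma 9 bounds the number of subintervals, unless $\bar a\equiv0$, in which case the neuron meets no slab. ∎

## B Wide Networks

### B.1 Dominated Pairs

*Proof of Theorem 5, Parts 1 and 2.* If no pair is displaced, then $J=0$, and (6)–(8) with Grönwall's inequality give the result. This includes Part 1.

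For Part 2, let $\gamma>0$ be the minimum of $|u_i|-|k_i|$ over displaced pairs and $t\le T$. Take $\delta_0$ small and $H$ large, and work up to the first time at which $Z+\delta=\gamma/C_1$. Put
$$Y(t)=\delta+\int_0^tZ\,ds .$$

As long as a neuron satisfies $\Delta+\delta\le\omega/C_1$, Lemma 12 and (7) give $J\le C\delta$ and $\Delta+\delta\le C_2Y$, for a constant $C_2\geq1$. By continuity, these bounds hold on all of $[0,t]$ whenever $\omega>C_1C_2Y(t)$. Since $Y$ is nondecreasing and $\dot J\le C$, every neuron satisfies
$$
J(t)\le C\delta+C\int_0^t\mathbf 1\{\omega\le C_1C_2Y(s)\}\,ds .
$$
Lemma 11 now gives $\langle J(t)\rangle\le CY(t)+o(1)$. By (7) and (8),
$$Z(t)+\langle\Delta(t)\rangle\le CY(t)+o(1).$$
Grönwall's inequality bounds the left side by $C\delta+o(1)$. For small $\delta_0$ and large $H$, the stopping time is therefore not reached on $[0,T]$. The bound on $E^2$ follows from (6). ∎

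### B.2 Pivotal Pairs

*Proof of Theorem 5, Part 3.* Consider a sequence of solutions with $\delta>0$ and $\delta\to0$, whose initial measures converge weakly to $\mu$. We show that $\sup E\to0$ is impossible, and that under Condition 4 so is $\sup Z\to0$.

This suffices. The weak topology is metrizable, so there are then $\epsilon_0,\delta_0>0$ and a neighborhood of $\mu$ on which the lower bounds hold for all $\delta\in(0,\delta_0]$. Almost surely, $\mu_H$ eventually lies in that neighborhood.

Suppose to the contrary that one of the two limits holds. By (6) and (8), in both cases $\sup Z\to0$. From now on $o(1)$ refers to this sequence.

**Step 1: choosing a starting time.** We find $t_0<T$ and a displaced pair $i$ such that
$$
\text{pair $i$ is pivotal on some interval }(t_0,t_0+\tau_0],\qquad u_i(t_0)\ne0,\qquad\langle\Delta(t_0)\rangle\to0.\tag{10}
$$
If $\sup E\to0$, any pivotal time $t_0<T$ will do, since being pivotal is an open condition.

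Otherwise Condition 4 holds. Let $t_0$ be the infimum of the times at which some displaced pair is pivotal. By analyticity, the functions $u_j$ and $u_j^2-k_j^2$ of the displaced pairs have finitely many zeros in $[0,T]$. So one pair $i$ is pivotal just after $t_0$, and all displaced pairs are dominated on $[0,t_0]$ except at finitely many times.

If $t_0=0$, then $u_i(t_0)\ne0$ by Condition 4. If $t_0>0$, then $|u_i(t_0)|=|k_i(t_0)|$ by continuity, and Condition 4 again gives $u_i(t_0)\ne0$.

Now remove open neighborhoods of the exceptional times, of total length $\eta$. On the remaining intervals of $[0,t_0]$, domination holds with a positive margin. As long as $\Delta+\delta\le\omega/C_1$, Lemma 12 gives $J\le C\eta+o(1)$. Then (7) gives $\Delta+\delta\le C_3\eta+o(1)$, with $C_3$ independent of $\eta$.

By continuity, this holds up to $t_0$ for all neurons with $\omega>2C_1C_3\eta$. The others have mass at most $C\eta+o(1)$ by Lemma 11. Thus $\limsup\langle\Delta(t_0)\rangle\le C\eta$ for every $\eta>0$, which proves (10).

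It follows that the mass distribution of $\phi(t_0)$ converges weakly to the image of $\mu$ under $\Phi(t_0)$. This limit has a positive continuous density on an ellipsoid centered at the origin. Below we work on $[t_0,t_0+\tau]$ for a small fixed $\tau$, and the constants $C$ do not depend on $\tau$.

**Step 2: an energy identity.** Let $F=\dot w-c\,ag$ be the force on a neuron beyond the linear one. Put
$$\hat p=c\langle aw\rangle,\qquad\hat K=c^2\langle a^2I+ww^\top\rangle .$$
By (9), $\dot a=c\,w^\top g+o(1)$. Therefore
$$
-\dot{\mathcal L}=\langle\|\dot\phi\|^2\rangle=g^\top\hat Kg+2c\,g^\top\langle aF\rangle+\langle\|F\|^2\rangle+o(1),
$$
$$
\dot{\hat p}=\hat Kg+c\langle aF\rangle+o(1).
$$
Eliminating $\langle aF\rangle$ and using (5) gives
$$
\langle\|F\|^2\rangle=-(\dot{\mathcal L}-\dot\ell)-2g^\top(\dot{\hat p}-\dot p)+g^\top(\hat K-K)g+o(1).
$$

Integrate this over the window. The first term on the right contributes $o(1)$, since $\sup Z\to0$. For the second, note that $\hat p^\top x_j=\frac12(f(x_j)-f(-x_j))$, so $(\hat p-p)^\top x_j\to0$ uniformly for every $j$. Both $g$ and $\dot g$ lie in the span of the $x_j$, so integration by parts shows that this term also contributes $o(1)$. Finally, $\|\hat K-K\|\le C\langle\Delta\rangle+o(1)$. Hence
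$$
\int_{t_0}^{t_0+\tau}\langle\|F\|^2\rangle\,dt\le C\int_{t_0}^{t_0+\tau}\langle\Delta\rangle\,dt+o(1).\tag{11}
$$

**Step 3: the right side of (11) is at most $C\tau^3+o(1)$.** A neuron that meets a slab during the window has $|w(t_0)^\top x_j|\le C\tau$ for some $j$. Such neurons have total mass at most $C\tau+o(1)$, and for each of them $J$ increases by at most $C\tau$. By (7) and (10), $\langle\Delta\rangle\le C\tau^2+o(1)$ throughout the window.

**Step 4: the left side of (11) is at least $\tau^2/C-o(1)$.** By (10), $|k_i(t_0)|\ge|u_i(t_0)|>0$, so $u_i$ and $k_i$ have constant signs near $t_0$. By Condition 1, the ellipsoid contains a point $(a^*,w^*)$ with
$$
a^*>0,\qquad w^{*\top}x_i=0,\qquad w^{*\top}x_j\ne0\ \ (j\ne i),\qquad\operatorname{sign}(w^{*\top}v_i)=-\operatorname{sign}(u_ik_i).
$$
Choose a ball $U$ around this point on which $a$, $w^\top v_i$ and $w^\top x_j$ for $j\ne i$ all have modulus at least some $\kappa>0$. Choose $\nu>0$ such that $a|u_i|\ge\nu$ on $U$ at times near $t_0$. Put $z=\operatorname{sign}(u_i)\,w^\top x_i$.

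Consider the neurons that at time $t_0$ lie in the concentric ball of half the radius and satisfy
$$-\nu\tau/2<z<-\nu\tau/4 .$$
The hyperplane $z=0$ is transverse to the ellipsoid, so these neurons have mass at least $\tau/C-o(1)$. For small $\tau$ they remain in $U$ during the window, and so meet no slab $j\ne i$.

Since their speed is bounded, they cannot reach slab $i$ before time $t_0+\tau/C$. From then until $t_0+\tau$, the difference $|k_i|-|u_i|$ has a positive lower bound. By Lemma 2, whenever $w^\top x_i$ lies strictly between $0$ and $\delta\kappa\operatorname{sign}(w^{*\top}v_i)$,
$$
\dot z=a\big(|u_i|-|k_i|+o(1)\big)<0 .
$$
So there is a nonempty open interval with endpoint $0$ that $z$ cannot enter from below. This is where $\delta>0$ is used. It follows that $z(t_0+\tau)\le0$, and hence
$$
\int_{t_0}^{t_0+\tau}\operatorname{sign}(u_i)\,x_i^\top F\,dt
=z(t_0+\tau)-z(t_0)-\int_{t_0}^{t_0+\tau}a|u_i|\,dt\le-\frac{\nu\tau}2 .
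$$
By the Cauchy–Schwarz inequality, each of these neurons has $\int\|F\|^2dt\ge\tau/C$. Multiplying by their total mass proves the claim.

Steps 3 and 4 turn (11) into $\tau^2/C\le C\tau^3$, which is false for small $\tau$. ∎

### B.3 Nonlinear Targets

*Proof of Corollary 6.* For Part 1, Lemma 9 shows that $u_i\to0$ while $k_i$ has a nonzero limit. Since $p(0)=0$, we have $u_i(0)=c\,\beta^\top x_i\ne0$, so the zeros of $u_i$ are isolated. The pair is therefore pivotal at some time.

For Part 2, equation (2) is invariant under orthogonal maps that fix $\beta$. Hence $p=q(t)\beta$ and $g=(1-q)\beta$. By (5) and Lemma 9, $q$ increases from $0$ to $1$ without reaching $1$. Thus $u_i$ never vanishes, and
$$
\frac{|k_i|}{|u_i|}=\frac{b\|x_i\|^2}{cn}\cdot\frac{|y_i-q\,\beta^\top x_i|}{(1-q)\,|\beta^\top x_i|}.
$$
If $y_i=\beta^\top x_i$, this ratio is a constant below one. Otherwise it tends to infinity. Condition 4 holds in both cases, and Theorem 5 applies. ∎

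## C Small Initialization

### C.1 The Four-Point Dataset

*Proof of Theorem 7.* Here $x_1=(3,0)$, $x_2=(-1,1)$, $x_2^-=-x_2+\frac\delta3x_1^-$ and $\beta/\|\beta\|=(2,1)/\sqrt5$. Equation (1) preserves $|a_h|=\|w_h\|$, and no neuron can vanish in finite time. So one neuron always has $a>0$ and the other $a<0$. Initially $f(x)=\varepsilon^2\beta^\top x/\|\beta\|$, and all four residuals are positive.

**The case $\delta=0$.** The mirrored neurons $\pm(a,w)$ of the two-neuron linear network solve (1), as in Zhang et al. (2025, Theorem 8). Along any other solution, $G_h$ differs from its value on this one by at most a constant times the distance between the weights, because $d_{hi}^++d_{hi}^-=1$. By Grönwall's inequality, the solution is unique.

Its predictor $p=aw$ satisfies $\dot p=\frac12(a^2I+ww^\top)(\beta-\Sigma p)$. The initial loss is below $\frac12$, which is the loss of the zero predictor, so $a^2=\|p\|$ stays bounded away from zero. Since $x_1$ and $x_2$ are linearly independent, $\mathcal L\to0$.

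**The case $\delta>0$.** Let $t^*$ be the first time at which the positive neuron leaves the region
$$\{w^\top x_1>0,\ w^\top x_2<0\},$$
in which it starts. Before $t^*$ we have $f(x_2)\le0$, so $r_2^+\ge1$ and $\mathcal L\ge\frac18$. It remains to show that $t^*=\infty$. Suppose it is finite.

*The residuals stay nonnegative until $t^*$.* Index the four samples by $j$, and let $X_j$ be the input multiplied by its label. Thus $X_j=x_1$ on the first pair, and $X_j\in\{x_2,(\delta-1,1)\}$ on the second. By (1), almost everywhere,
$$
-\dot r_j=\frac14\sum_{h}\sum_{l}r_l\,d_{hl}\,Q_h(X_j,X_l),\qquad
Q_h(x,x')=(w_h^\top x)(w_h^\top x')+\|w_h\|^2x^\top x'.\tag{12}
$$
The outer sum is over neurons with strictly positive preactivation on sample $j$.

If $x$ and $x'$ make an angle $\psi$, then
$$Q_h(x,x')\le\|w_h\|^2\|x\|\|x'\|\,\frac{1+3\cos\psi}2 .$$
Between the two pairs, $\cos\psi\le-1/\sqrt5<-1/3$. So $Q_h(X_j,X_l)\le0$ whenever $j$ and $l$ belong to different pairs.

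Let $V$ be the sum of the negative parts of the four residuals. Suppose $V\le1$ and $r_j<0$. We claim that the other sample of the same pair does not contribute to (12). For the first pair this holds because the inputs are exactly opposite.

In the second pair, only $r_2^-$ can be negative, and the positive neuron has $w^\top x_2<0$. If $r_2^-<0$, the negative neuron satisfies $|a|\,w^\top x_2^->1$. If it also had $w^\top x_2\ge0$, then
$$
|a|\,w^\top x_2^-\le\tfrac\delta3|a|\,\sigma(w^\top x_1^-)=\tfrac\delta3(1-r_1^-)\le\tfrac{2\delta}3<1,
$$
a contradiction. This proves the claim.

In (12), the term $l=j$ is now nonpositive, and the terms from the other pair are at most $CV$. Hence $\dot V\le CV$ while $V\le1$. Since $V(0)=0$, we get $V=0$ on $[0,t^*]$.

*The positive neuron cannot leave the region.* Write its weight as $w=(w^{(1)},w^{(2)})$. The residuals are nonnegative, so $w^{(2)}$ is nondecreasing by (1). Also, $w^\top x_2\le0$ means $w^{(1)}\ge w^{(2)}$. Hence $w^{(1)}\ge w^{(2)}(0)>0$ on $[0,t^*]$, and the exit must occur through $w^\top x_2=0$.

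Just before $t^*$, we then have
$$w^\top x_2^-=-w^\top x_2-\delta w^{(1)}<0,$$
so the neuron is active only on $x_1$. Consequently
$$\frac{d}{dt}\,w^\top x_2=\frac a4\,r_1^+\,x_1^\top x_2\le0 .$$
Thus $w^\top x_2$ cannot rise to zero, a contradiction. ∎

### C.2 Orthogonal Datasets

*Proof of Proposition 8.* Put $\lambda=\|\beta\|/2=1/(2\sqrt n)$.

At $\delta=0$, equation (1) reads $\dot\theta_h=M(\beta/2)\theta_h+O(\|\theta\|^3)$. While $\varepsilon e^{\lambda t}$ is small, this gives $\|\theta(t)\|\le2\|\theta(0)\|e^{\lambda t}$. Variation of constants then gives
$$\theta_h(t)=e^{tM(\beta/2)}\theta_h(0)+O(\varepsilon^3e^{3\lambda t}).$$
Almost surely, $\theta(0)$ has a nonzero component in the top eigenspace. So $\|\theta(t)\|$ is of order $\varepsilon e^{\lambda t}$, and $t_\varepsilon(0)\sim\lambda^{-1}\log(1/\varepsilon)$.

Now let $\delta>0$. On orthogonal inputs, a neuron that is inactive on a sample stays inactive (Boursier et al., 2022). The wedges partly restore this property. The coordinates $(z,z')=(w^\top e_i,w^\top e_{n+i})$ of a neuron are moved only by pair $i$, whose preactivations are $z$ and $-z+\delta z'$. Suppose $z'(0)<0$.

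- If $z(0)<0$, the neuron is never active on $x_i^+$. While $z<0$, the coordinates move along $(-1,\delta)$, so $\delta z+z'$ is a negative constant. When $z$ is close to zero, both preactivations are therefore negative and the coordinates do not move.
- If $z(0)>0$, the neuron is never active on $x_i^-$. While $-z+\delta z'<0$, the coordinate $z'$ is constant and $z$ cannot become negative. Hence $-z+\delta z'\le\delta z'(0)<0$ at all times.

Each case has probability $\frac14$, independently over $i$. By Hoeffding's inequality and a union bound, with the stated probability each neuron can ever be active on at most $N=(\frac34+\gamma)n$ samples of each label. This event depends on neither $\delta$ nor $\varepsilon$.

Before $t_\varepsilon(\delta)$, all residuals are $1+o(1)$ as $\varepsilon\to0$. Inputs with the same label are orthogonal, so
$$
\frac d{dt}\|\theta_h\|^2=\frac{2a_h}n\sum_i\big(r_i^+\sigma(w_h^\top x_i^+)-r_i^-\sigma(w_h^\top x_i^-)\big)
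\le(1+o(1))\frac{\sqrt{N(1+\delta^2)}}{n}\,\|\theta_h\|^2 .
$$
Thus $\|\theta\|$ grows at exponential rate at most $(1+o(1))\,\lambda\sqrt{(3/4+\gamma)(1+\delta^2)}$, which proves the bound. ∎
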